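# THE EXACT OPTIMAL BANDWIDTH OF A CIRCULAR DENSITY ESTIMATOR: UNIQUENESS, NON-UNIQUENESS AND TWO-SIDED ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the exact and asymptotic optimal bandwidths of the Parzen–Rosenblatt type density estimator for circular data. The kernel is a symmetric square integrable density with finite variance, subject to mild conditions at the origin and in the tails. We prove that $1-h_{\rm AMISE}/h_{\rm MISE}$ lies between two positive multiples of an explicit index, for all non-uniform densities $f$ in the Sobolev space $H^2$, once $n\ge n_0$ and $h_{\rm AMISE}\le h_0$. All constants depend on the kernel alone. In particular, the known rate $O(n^{-2/5})$ holds if and only if $f\in H^3$ and the kernel has a finite fourth moment. The exact optimal bandwidth is unique when the index is small. For kernels with an integrable derivative, we also construct densities arbitrarily close to $H^2$ in smoothness whose number of optimal bandwidths is unbounded in $n$.

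**Keywords:** circular data; kernel density estimator; optimal bandwidth; uniqueness; saturation.

**AMS Subject Classification (2020):** 62G07, 62H11.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent angles with a common density $f$, regarded as a $2\pi$-periodic function. The Parzen–Rosenblatt type estimator of Tenreiro (2022) is
$$\hat f_n(\theta;h)=\frac1{n\,m(h)}\sum_{i=1}^nK_h(\theta-X_i),\qquad m(h)=\int_{-\pi/h}^{\pi/h}K(u)\,du,$$
where $K_h$ has period $2\pi$ and equals $K(\theta/h)/h$ on $[-\pi,\pi[$. Multiplying $K$ by a constant does not change the estimator, so we take $\int K=1$. Write
$$\mathrm{MISE}(h)=\mathrm E\int_0^{2\pi}\{\hat f_n(\theta;h)-f(\theta)\}^2d\theta,$$
and put $R=\int K^2$, $\mu_s=\int u^sK(u)du$ and $J_s=\int_0^{2\pi}(f^{(s)})^2$. Let $H^s$ be the periodic Sobolev space of order $s$. An exact optimal bandwidth $h_M=h_{\rm MISE}$ is a global minimiser of the MISE. For a non-uniform $f\in H^2$, plug-in methods aim instead at
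$$h_A=h_{\rm AMISE}=\Big(\frac{R}{\mu_2^2J_2\,n}\Big)^{1/5},\tag{1}$$
and so incur the relative error $\rho_n=1-h_A/h_M$.

Tenreiro (2023, Theorem 4) proved that, for non-uniform $f$, a finite $h_M$ exists beyond an unspecified sample size depending on $f$. His Theorem 8 shows, for symmetric nonnegative kernels, that $\rho_n\to0$ when $f\in H^2$. It also shows that
$$\rho_n=O(n^{-2/5})\tag{2}$$
when $f$ has three continuous derivatives and $K$ has bounded support. He states without proof that (2) extends to the Gaussian kernel, leaves the uniqueness of $h_M$ open, and observes numerically that $h_A$ can be far from $h_M$ for complex densities.

Our main result, Theorem 3, replaces (2) by a two-sided finite sample bound. Under assumptions (A) and (B) below, which cover kernels of bounded support as well as the Gaussian kernel,
$$\Delta_n/40\le\rho_n\le C\Delta_n$$
for every non-uniform $f\in H^2$, provided that $n\ge n_0$ and $h_A\le h_0$. The constants $C,n_0,h_0$ do not depend on $f$. The index $\Delta_n$ is defined in (6). When $\mu_4<\infty$ it is comparable to $\omega(f'';h_A)^2/J_2$, where $\omega$ is the $L_2$ modulus of continuity. We also find the leading term of $\rho_n$, and deduce a necessary and sufficient condition for (2).

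The same index governs existence and uniqueness. Under (A) and (B), $h_M$ is finite and unique as soon as $\Delta_n$ is below a constant depending only on $K$ (Theorem 1). For kernels with an integrable derivative, uniqueness can fail for infinitely many $n$ just outside $H^2$ (Theorem 2).

The closest other work concerns linear data. Chacón et al. (2007) studied the existence and the limit of $h_M$. For a fixed smooth density, the order (2) appears in Hall and Marron (1991), and the corresponding correction to $h_A$ in Hall et al. (1991) and Fan and Marron (1992). The constant in Corollary 1(a) is the circular counterpart of theirs; our contribution to that statement is the necessary and sufficient condition. Marron and Wand (1992) exhibited numerically both the inaccuracy of $h_A$ and MISE curves with several local minima. Glad et al. (2026) note that the optimal bandwidth of the sinc kernel need not be unique. Hjort and Ushakov (2026) give finite sample upper bounds for the MISE, and Kabgani and Lotfian (2026) treat its first order expansion in $H^2(\mathbb R)$. For the standard estimator on the sphere, existence of $h_M$ is considered by Chacón et al. (2026). We know of no earlier two-sided bound for $\rho_n$ that is uniform in $f$, on the circle or on the line.

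Section 2 introduces the index. Section 3 deals with existence and uniqueness, Section 4 with the relative error, and Section 5 with a multimodal family. Section 6 concludes, and Section 7 contains the proofs.

## 2. An exact expansion for the MISE and a frequency index

Throughout, $c$ and $C$ denote positive constants depending only on $K$. The same holds for the constants implied by $\asymp$ and $O(\cdot)$, except in statements about convergence rates for a fixed $f$. We always assume:

**(A)** $K$ is a symmetric, square integrable probability density with $\mu_2<\infty$, continuous at zero, with $K(0)>0$.

For $f\in L_2$ the MISE is then continuous on $]0,\infty[$, tends to infinity at zero, and tends to $\mathrm{MISE}(\infty):=\int_0^{2\pi}(f-\frac1{2\pi})^2$ at infinity (Tenreiro, 2023, proof of Theorem 4). We let $h_M$ stand for any global minimiser over $]0,\infty]$, with $\rho_n=1$ if $h_M=\infty$.

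For $k\ge1$ put $a_k=|\int_0^{2\pi}e^{ik\theta}f(\theta)d\theta|^2\le1$. With $\lambda=\pi/h$, define
$$\varphi_k(h)=\frac1{m(h)}\int_{-\lambda}^{\lambda}\cos(khu)K(u)du,\qquad b_k=1-\varphi_k,\qquad r(h)=\frac1{m(h)^2}\int_{-\lambda}^\lambda K^2 .$$
The $k$th Fourier coefficient of $\hat f_n$ is $\varphi_kn^{-1}\sum_je^{ikX_j}$. As in Watson and Leadbetter (1963), Parseval's identity gives
$$\mathrm{MISE}(h)=\frac1\pi\sum_{k\ge1}a_kb_k^2+\frac1{n\pi}\sum_{k\ge1}(1-a_k)\varphi_k^2,\qquad \frac{r(h)}h=\frac1{2\pi}+\frac1\pi\sum_{k\ge1}\varphi_k^2.\tag{3}$$
Since $J_0=\frac1{2\pi}+\frac1\pi\sum a_k$, it follows that
$$n\,\mathrm{MISE}(h)+J_0=\frac{r(h)}h+\frac n\pi\sum_{k\ge1}a_kb_k^2+\frac1\pi\sum_{k\ge1}a_k(1-\varphi_k^2).\tag{4}$$

For a non-uniform $f\in H^2$, take independent random variables $Z$ and $U$ with
$$\mathrm P(Z=k)=\frac{k^4a_k}{\pi J_2}\quad(k\ge1),\qquad \mathrm P(U\in du)=\frac{u^2K(u)}{\mu_2}\,du,\tag{5}$$
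and set
$$\tau(t)=\mathrm E\min(1,t^2U^2),\qquad\Delta(h)=\mathrm E\,\tau(hZ),\qquad\Delta_n=\Delta(h_A).\tag{6}$$
Thus $\Delta_n$ is small when most of the curvature of $f$ lies at frequencies well below $1/h_A$. For fixed $f$, dominated convergence gives $\Delta_n\to0$.

The estimator cuts the kernel at $\pm\pi/h$, so the tails of $K$ enter the derivatives of the MISE. We control them by:

**(B)** $K$ is continuously differentiable on some half-line $]u_0,\infty[$, and $u^4|K'(u)|=O(\tau(1/u))$ as $u\to\infty$.

A kernel that is continuously differentiable on a half-line satisfies (B) if $K'(u)=O(u^{-6})$, or if it is convex on a half-line (Lemma 1). This covers all kernels of bounded support, the Gaussian, Laplace and logistic kernels, and the Student kernels with finite variance.

## 3. Existence and uniqueness of an exact optimal bandwidth

**Theorem 1.** *Assume (A) and let $0<\varepsilon\le1/2$. There is $\delta=\delta(K,\varepsilon)>0$ such that, for all non-uniform $f\in H^2$ and all $n$ with $\Delta_n\le\delta$, every $h_M$ is finite and satisfies $|h_M/h_A-1|<\varepsilon$. If (B) also holds, $\delta$ can be chosen so that $h_M$ is unique.*

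If $\mu_4<\infty$ and $f\in H^3$, then $\Delta_n\le h_A^2\,\mathrm EU^2\,\mathrm EZ^2=Cn^{-2/5}J_3J_2^{-7/5}$. Under (A) and (B), a finite and unique optimal bandwidth therefore exists whenever
$$n\ge C\,J_3^{5/2}J_2^{-7/2}.\tag{7}$$
Section 5 gives a family for which (7) is sharp up to the constant.

Theorem 1 yields uniqueness for large $n$ at each non-uniform density with $\sum k^4a_k<\infty$. The next result shows that the weight $k^4$ cannot be replaced by any weight of smaller order.

**Theorem 2.** *Assume (A), and let $K$ be absolutely continuous with $K'\in L_1(\mathbb R)$. Let $w_k>0$ with $w_k\to0$. There are a positive, continuously differentiable density $f$ with $\sum w_kk^4a_k<\infty$ and sample sizes $n_1<n_2<\cdots$ with the following property. For $n=n_j$ the MISE has at least $j$ finite global minimisers which differ pairwise by factors larger than $j$.*

*For any single $j$, there is also a positive trigonometric polynomial density having this property at some sample size.*

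The theorem applies to the Gaussian and parabolic kernels, and confirms the non-uniqueness suspected by Tenreiro (2023, Section 3). With $w_k=1/\log(k+1)$, the density belongs to $H^s$ for every $s<2$.

## 4. Relative error of the asymptotic optimal bandwidth

Let $\operatorname{sinc}y=\sin y/y$. To describe the leading term of $\rho_n$, define for $\lambda=\pi/h>u_0$
$$\alpha_k(h)=\mathrm E\big[\operatorname{sinc}^2(khU/2)\,I(|U|\le\lambda)\big],$$
$$\beta_k(h)=\mathrm E\big[\operatorname{sinc}(khU)\,I(|U|\le\lambda)\big]-\frac{2(1-(-1)^k)\lambda^3K(\lambda)}{\pi^2\mu_2k^2},$$
and $\Lambda(h)=1-\mathrm E[\alpha_Z(h)\beta_Z(h)]$. The definition of $\alpha_k$ applies to every $h>0$ and does not need (B). For a kernel of bounded support and small $h$, the indicators and the last term of $\beta_k$ disappear.

**Theorem 3.** *Assume (A) and (B). There are positive constants $n_0,h_0,\delta,C$, depending only on $K$, such that the following hold for every non-uniform $f\in H^2$.*

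*(a) If $n\ge n_0$ and $h_A\le h_0$, then every $h_M$ satisfies*
$$\frac{\Delta_n}{40}\le1-\frac{h_A}{h_M}\le C\Delta_n .$$
*In particular $h_A<h_M$.*

*(b) If $\Delta_n\le\delta$, then the conditions of (a) hold, $\Delta_n/7\le\Lambda(h_A)\le C\Delta_n$, and*
$$\rho_n=\tfrac15\Lambda(h_A)+O\big(\Delta_n^2+n^{-3/5}\big)=\tfrac15\Lambda(h_A)\big\{1+O(\Delta_n^{1/2})\big\},\tag{8}$$
$$\frac{\mathrm{MISE}(h_A)}{\mathrm{MISE}(h_M)}-1=2\rho_n^2\big\{1+O(\Delta_n^{1/2})\big\}.\tag{9}$$

Part (a) does not require $\Delta_n$ to be small, so it also shows when $h_A$ is a poor approximation. Write $\omega(g;h)=\sup_{|t|\le h}\|g(\cdot+t)-g\|_2$.

**Corollary 1.** *Assume (A) and (B).*

*(a) For every non-uniform $f\in H^2$,*
$$\lim_{n\to\infty}n^{2/5}\rho_n=\frac{\mu_4J_3}{20\mu_2J_2}\Big(\frac R{\mu_2^2J_2}\Big)^{2/5}\in\,]0,\infty],$$
*where $J_3=\infty$ if $f\notin H^3$. Hence (2) holds if and only if $f\in H^3$ and $\mu_4<\infty$, and $\rho_n$ is never $o(n^{-2/5})$.*

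*(b) If $\mu_4<\infty$, then $\rho_n\asymp\omega(f'';h_A)^2/J_2$ under the conditions of Theorem 3(a). For such a kernel, a fixed non-uniform $f\in H^2$ and $0<s\le1$, we have $\rho_n=O(n^{-2s/5})$ if and only if $\omega(f'';h)=O(h^s)$.*

*(c) For any positive sequence $e_n\to0$, there is a positive, twice continuously differentiable density with $\rho_n/e_n\to\infty$.*

*(d) Let $f=f_n\in H^2$ be non-uniform and vary with $n$ in such a way that $h_A\to0$. Then $h_A/h_M\to1$ if and only if $\Delta_n\to0$.*

For example, if $f''$ is piecewise continuously differentiable with at least one jump, then $\omega(f'';h)^2$ has exact order $h$. For a kernel as in (b), $\rho_n$ then has exact order $n^{-1/5}$.

Assumption (B) cannot be replaced by moment conditions.

**Proposition 1.** *There is a kernel satisfying (A), with finite moments of all orders, for which (2) fails for every non-uniform $f\in H^3$ and every choice of $h_M$.*

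## 5. Finite sample behaviour for a multimodal family

Because the constants above do not depend on $f$, we can quantify the effect of distributional complexity. Consider
$$f_{p,q}(\theta)=\frac{1+p\cos q\theta}{2\pi},\qquad0<p\le1,\quad q\in\mathbb N,$$
which has $q$ modes of relative amplitude $p$. Put $\nu=np^2/q$.

**Theorem 4.** *Let $K$ be proportional to $e^{-u^2}$ or to $(1-u^2)I(|u|\le1)$, and let $f=f_{p,q}$. There are constants $0<c<C$, independent of $n,p,q$, such that:*

*(a) if $\nu\ge C$, then $h_M$ is finite and unique, $\rho_n\asymp\nu^{-2/5}$, and $\mathrm{MISE}(h_A)/\mathrm{MISE}(h_M)-1\asymp\nu^{-4/5}$;*

*(b) if $\nu\le c$ and $q$ is even, then the MISE has no minimiser in $]0,\infty[$.*

Thus $\nu$ acts as an effective sample size. For even $q$, the sample size from which a finite optimal bandwidth exists has exact order $q/p^2$, which is the order given by (7).

## 6. Conclusions

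Under (A) and (B), and for $n\ge n_0$ and $h_A\le h_0$, the asymptotic bandwidth undersmooths every non-uniform density in $H^2$, by a relative amount of exact order $\Delta_n$. This identifies when the rate $n^{-2/5}$ holds, and explains why densities with fine structure need large samples. We have not computed $n_0,h_0,\delta$ or $C$. The arguments use $K\ge0$ and do not cover higher-order kernels.

## 7. Proofs

We use the elementary inequalities
$$\tfrac17\min(1,y^2)\le1-\operatorname{sinc}y\le2\min(1,y^2),$$
$$0\le1-\operatorname{sinc}^2(y/2)\le\min(1,y^2),\qquad0\le1-\cos y\le2\min(1,y^2).\tag{10}$$
The functions $\tau$ and $\Delta$ are nondecreasing and bounded by one, and
$$\min(1,x^2)\Delta(h)\le\Delta(xh)\le\max(1,x^2)\Delta(h),\qquad x>0.\tag{11}$$

**Lemma 1.** *Assume (A), and let $f\in H^2$ be non-uniform.*

*(a) $\Delta(h)\ge\tau(h)\ge c\min(1,h^2)$.*

*(b) $\Delta_n\ge cn^{-2/5}$, $\ h_A^3J_1\le Cn^{-3/5}$ and $h_AJ_0\le C(h_A+n^{-1/5})$.*

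*(c) $b_k(h)\ge c\min(1,k^2h^2)$ for all $k\ge1$ and $h>0$.*

*(d) Each of the two sufficient conditions stated after (B) implies (B).*

*Proof:* (a) We have $Z\ge1$. By (5), $\mathrm P(U^2<\mu_2/2)\le1/2$, so $\tau(h)\ge\frac12\min(1,\mu_2h^2/2)$.

(b) We split the frequencies as in the proof of the inequality of Nash (1958). Let $z=J_2^{1/5}$, so that $h_Az=(R/\mu_2^2)^{1/5}n^{-1/5}$. As $a_k\le1$, we have $\sum_{k\le z}k^sa_k\le z^{s+1}$ for $s\ge0$. Hence $\mathrm P(Z\le z)\le1/\pi$, and $\Delta_n\ge\frac12\tau(h_Az)\ge cn^{-2/5}$. Moreover,
$$\pi J_1\le z^3+z^{-2}\pi J_2=(1+\pi)z^3,\qquad\pi J_0\le\tfrac12+z+z^{-4}\pi J_2=\tfrac12+(1+\pi)z .$$

(c) Choose $\eta>0$ with $K(0)/2\le K\le2K(0)$ on $[-\eta,\eta]$, and put $\ell=\min(\eta,\lambda)$. Then $m\le C\ell$ and $mb_k\ge K(0)\ell\{1-\operatorname{sinc}(kh\ell)\}$. Since $kh\ell=\min(\eta kh,\pi k)$, the claim follows from (10).

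(d) The first condition suffices by (a). If $K$ is convex on a half-line, it is nonincreasing there, being integrable. For large $u$,
$$u^4|K'(u)|\le2u^3K(u/2)\le C\int_{u/4}^{u/2}v^2K(v)dv\le C\tau(1/u).\qquad\blacksquare$$

By (a) and (b), whenever $\Delta_n$ is below a constant depending on $K$,
$$h_A^2+n^{-2/5}\le C\Delta_n.\tag{12}$$

Write $h=xh_A$ and $F(x)=(h_A/R)\{n\,\mathrm{MISE}(h)+J_0\}$. The minimisers of $F$ are the points $x_M=h_M/h_A$. Put
$$\psi_k=mb_k=\int_{-\lambda}^\lambda(1-\cos khu)K(u)du=\tfrac12\mu_2k^2h^2\alpha_k .$$
From (1), (4) and $1-\varphi_k^2=2b_k-b_k^2$ we get a sum of three nonnegative terms,
$$F(x)=\frac{r}{Rx}+\Big(1-\frac1n\Big)\frac{G_1}{m^2}+\frac{G_2}m,\tag{13}$$
where
$$G_1=\frac{nh_A}{\pi R}\sum a_k\psi_k^2=\frac{x^4}4\mathrm E\alpha_Z^2,\qquad G_2=\frac{2h_A}{\pi R}\sum a_k\psi_k\le Cx^2h_A^3J_1\le Cx^2n^{-3/5}.$$
On the event $|U|>\lambda$ we have $\min(1,k^2h^2U^2)=1$. With (10), this gives
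$$0\le1-\alpha_k(h)\le\tau(kh),\qquad1-m(h)\le\mu_2\lambda^{-2}\mathrm P(|U|>\lambda)\le Ch^2\tau(h).\tag{14}$$

**Lemma 2.** *Assume (A) and (B), and let $\partial=x\,d/dx=h\,d/dh$. There is $h_1=h_1(K)>0$ such that, if $h_A\le h_1$, then $F$ is twice continuously differentiable on $]0,2]$ and*
$$\Delta(h)/7\le\Lambda(h)\le C\Delta(h),\qquad0<x\le2,\tag{15}$$
$$x\,\partial F(x)=x^5\{1-\Lambda(h)\}-1+O\big(h_A^2\Delta_n+n^{-3/5}\big),\qquad0<x\le2,\tag{16}$$
$$\partial^2F(x)=x^{-1}+4x^4+O(\Delta_n),\qquad1/2\le x\le2.\tag{17}$$

*Proof:* By (B), $K'$ is integrable at infinity, so $K$ has a limit there, which must be zero. Integrating (B) and using the monotonicity of $\tau$, we can choose $h_1$ so that, for $h\le2h_1$, we have $\lambda>u_0$, $m\ge1/2$ and
$$\lambda^3K(\lambda)+\lambda^4|K'(\lambda)|\le C\tau(h).\tag{18}$$
As $\partial\lambda=-\lambda$, we have $\partial m=-2\lambda K(\lambda)$ and $\partial^2m=2\lambda K(\lambda)+2\lambda^2K'(\lambda)$. The same formulas hold for $\int_{-\lambda}^\lambda K^2$ with $K^2$ in place of $K$, and $K$ is bounded on $[\pi/(2h_1),\infty[$. By (14) and (18),
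$$\partial^j(m-1)=O(h^2\tau(h)),\qquad\partial^j(r-R)=O(h^2\tau(h)),\qquad j=0,1,2.\tag{19}$$

Since $kh\lambda=k\pi$, differentiation of $\psi_k$ gives
$$\partial\psi_k=\int_{-\lambda}^\lambda khu\sin(khu)K(u)du-2(1-(-1)^k)\lambda K(\lambda)=\mu_2k^2h^2\beta_k,$$
$$\partial^2\psi_k=\int_{-\lambda}^\lambda\big\{khu\sin(khu)+(khu)^2\cos(khu)\big\}K(u)du+2(1-(-1)^k)\big\{\lambda K(\lambda)+\lambda^2K'(\lambda)\big\}.$$
From (10), (14), (18) and $\tau(h)\le\tau(kh)$ we obtain, uniformly in $k$,
$$\partial^j\psi_k=2^{j-1}\mu_2k^2h^2\{1+O(\tau(kh))\},\qquad j=0,1,2.\tag{20}$$
In particular $1-\alpha_k\beta_k\le C\tau(kh)$. The term subtracted in the definition of $\beta_k$ is nonnegative, so (10) gives $1-\beta_k\ge\tau(kh)/7$. As $0\le\alpha_k\le1$,
$$1-\alpha_k\beta_k\ge\min(1,1-\beta_k)\ge\tau(kh)/7 .$$
Averaging over $Z$ proves (15).

By (20) and $\sum k^4a_k<\infty$, the series $G_1$ and $G_2$ can be differentiated twice term by term. With Lemma 1(b), this gives
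$$\partial G_1=x^4\{1-\Lambda(h)\},\qquad\partial^2G_1=x^4\{4+O(\Delta(h))\},\qquad\partial^jG_2=O(x^2n^{-3/5})\quad(j\le2).$$
Insert these and (19) in (13). For $x\le2$ we have $\Delta(h)\le4\Delta_n$ and $h^2\tau(h)\le16h_A^2\Delta_n$. This yields (16), and also (17) because $n^{-3/5}\le C\Delta_n$. ∎

**Proof of Theorem 1:** Take $\delta$ small enough that (12) holds and forces $n\ge2$. Let $L\ge2$. For $x\ge L$, the middle term of (13) and Lemma 1(c) give
$$F(x)\ge c\,nh_A\sum_{k\le1/(Lh_A)}a_k(kLh_A)^4=c_1L^4\,\mathrm P(Zh_A\le1/L)\ge c_1L^4\Big(1-\frac{\Delta_n}{\tau(1/L)}\Big),$$
where $c_1=c_1(K)>0$ and the last step is Markov's inequality. Fix $L$ with $c_1L^4\ge4$, and require $\delta\le\tau(1/L)/2$. Then $F\ge2$ on $[L,\infty]$.

For $0<x\le L$ and small $\delta$, relations (11)–(14) give
$$F(x)=\frac{r(xh_A)}{Rx}+\frac{x^4}4+O(\Delta_n).\tag{21}$$
Here $xh_A\le C\delta^{1/2}$, and $r(h)\to R$ as $h\to0$. Hence $F\ge2$ on $]0,1/3]$ for small $\delta$. On $[1/3,L]$, $F$ converges to $x^{-1}+x^4/4$ as $\delta\to0$, uniformly in $x$, $f$ and $n$. This limit attains its minimum value $5/4$ only at $x=1$. All minimisers of $F$ therefore lie in $]1-\varepsilon,1+\varepsilon[$ when $\delta$ is small.

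Under (B), Lemma 2 applies by (12). As $x^{-1}+4x^4\ge2$, (17) gives $\partial^2F\ge1$ on $[1/2,2]$ for small $\delta$. Thus $F$ is strictly convex in $\log x$ on this interval, and its minimiser is unique. ∎

**Proof of Theorem 2:** We create separate wells in the MISE with widely spaced frequencies, and then make their depths equal.

*Step 1: the effect of one frequency.* Let
$$\sigma(t)=\sup_{\lambda>0}\Big|\int_{-\lambda}^\lambda K'(u)\sin(tu)du\Big| .$$
This function is bounded. It tends to zero as $t\to0$ by dominated convergence, and as $t\to\infty$ by approximating $K'$ in $L_1$ with step functions. Since $\sin(kh\lambda)=0$, integration by parts gives
$$m\,kh\,\varphi_k=-\int_{-\lambda}^\lambda K'(u)\sin(khu)du.\tag{22}$$
The function $mr$ is continuous and positive, with limits $R$ at zero and $K(0)$ at infinity. It is therefore bounded away from zero, and
$$S_k(h):=\frac{kh(2\varphi_k-\varphi_k^2)}{r(h)}\quad\text{satisfies}\quad|S_k(h)|\le C_1\sigma(kh)\quad(k\ge1,\ h>0)$$
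for some $C_1=C_1(K)$.

Let $\varphi$ be the characteristic function of $K$. As $|\varphi_k(h)-\varphi(kh)|\le2(1-m(h))$, we have, as $k\to\infty$,
$$S_k(t/k)\to S(t):=t\{2\varphi(t)-\varphi(t)^2\}/R$$
uniformly on compact subsets of $]0,\infty[$. The function $S$ is continuous, is positive for small $t$, and tends to zero at $0$ and $\infty$. It attains a maximum $S_*>0$ at some point $t_*$. Put $\xi_-=1/(2S_*)$ and $\xi_+=2/S_*$.

*Step 2: the frequencies.* Block $j\ge1$ consists of
$$n_j=N_j^5,\qquad k_{ji}=Q_j^iN_j,\qquad I_{ji}=\big[1/(T_jk_{ji}),\,T_j/k_{ji}\big],\qquad1\le i\le j .$$
Suppose that the earlier blocks are fixed, and put $\Theta_j=\mu_2^2\xi_+\sum_{l<j}\sum_ik_{li}^5/n_l$. First choose $T_j>\max(t_*,1/t_*)$ such that $j\xi_+C_1\sigma\le1/8$ outside $[1/T_j,T_j]$. Next choose an integer $Q_j$ with
$$Q_j>\max(jT_j^2,\,16T_jt_*),\qquad\Theta_jt_*^4Q_j^{-5}\le R/(32t_*).$$
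Points in different intervals of block $j$ then differ by factors larger than $j$. Finally choose the integer $N_j$ so large that:

1. $N_j$ exceeds $32t_*/R$ and all earlier frequencies and, if $j\ge2$, $(n_{j-1}/n_j)\,j\xi_+C_1\sup\sigma\le2^{-j-3}$;
2. on each $I_{ji}$ we have $m\ge1/2$, $R/2\le r\le2R$ and $\xi_+|S_{k_{ji}}(h)-S(k_{ji}h)|\le1/8$;
3. $\sum_ik_{ji}(\pi\xi_+k_{ji}/n_j)^{1/2}\le2^{-j-2}$ and $\sum_iw_{k_{ji}}k_{ji}^5/n_j\le2^{-j}$.

Condition 3 can be met because the first sum is a multiple of $1/N_j$, while $k_{ji}^5/n_j=Q_j^{5i}$ does not depend on $N_j$ and $w_k\to0$.

Let $\xi_{j1}=\xi_+$, and let $\xi_{ji}\in[\xi_-,\xi_+]$ be free for $2\le i\le j$. Set $a_{k_{ji}}=\pi\xi_{ji}k_{ji}/n_j$, set all other $a_k$ equal to zero, and define
$$f(\theta)=\frac1{2\pi}\Big(1+2\sum_k\sqrt{a_k}\cos k\theta\Big).$$
By condition 3, $f$ is a positive, continuously differentiable density with $\sum w_kk^4a_k<\infty$.

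*Step 3: the wells.* Take $n=n_j$. By (4) and $1-b_k^2=2\varphi_k-\varphi_k^2$, the function $n_j\mathrm{MISE}(h)$ differs by a quantity independent of $h$ from
$$M_j(h)=\frac{r(h)}hD_j(h)+V_j(h),$$
where
$$D_j=1-\sum_{l\ge j}\frac{n_j}{n_l}\sum_i\xi_{li}S_{k_{li}},\qquad V_j=\frac1\pi\sum_ka_k(1-\varphi_k^2)+\frac{n_j}\pi\sum_{l<j}\sum_ia_{k_{li}}b_{k_{li}}^2 .$$
We have $V_j\ge0$ everywhere. On each $I_{ji}$ we have $b_k\le\mu_2k^2h^2$, and hence $V_j\le1+\Theta_jn_jh^4$.

By condition 1, the blocks $l>j$ contribute at most $1/8$ to $D_j$ in absolute value. By the choice of $T_j$, the same is true of all the terms of block $j$ with $h\notin I_{ji}$ taken together. Therefore $M_j>0$ outside $\bigcup_iI_{ji}$. With condition 2 we also get
$$|D_j(h)-1+\xi_{ji}S(k_{ji}h)|\le3/8,\qquad h\in I_{ji}.$$
Let $v_{ji}=\min_{I_{ji}}M_j$. Whatever the values of the other parameters, the following hold.

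- If $\xi_{ji}=\xi_-$, then $D_j\ge1/8$ on $I_{ji}$, so $v_{ji}>0$.
- If $\xi_{ji}=\xi_+$, evaluation at $h=t_*/k_{ji}$ gives
$$v_{ji}\le-\frac{5Rk_{ji}}{16t_*}+1+\frac{\Theta_jt_*^4k_{ji}}{Q_j^5}\le-\frac{Rk_{ji}}{4t_*}.$$
- On $I_{j1}$ we have $D_j\ge-2$, so $v_{j1}\ge-4RT_jk_{j1}$.

Thus $v_{j1}<0$. As $Q_j>16T_jt_*$, the difference $v_{ji}-v_{j1}$, for $i\ge2$, is positive when $\xi_{ji}=\xi_-$ and negative when $\xi_{ji}=\xi_+$.

*Step 4: equal depths.* We use the Poincaré–Miranda argument (Miranda, 1940) in countably many variables. The series defining $M_j$ converge uniformly in $\xi$ and in $h\in I_{ji}$, so each $v_{ji}$ is continuous in $\xi$ for the product topology. Let $\Pi$ be the projection of $\mathbb R$ onto $[\xi_-,\xi_+]$. The map
$$(\xi_{ji})_{2\le i\le j}\mapsto\big(\Pi(\xi_{ji}+v_{ji}-v_{j1})\big)_{2\le i\le j}$$
sends a compact convex product of intervals continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point.

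By Step 3, no coordinate of the fixed point is an endpoint. Hence $v_{ji}=v_{j1}<0$ for all $i\le j$, and each $I_{ji}$ contains a global minimiser for $n=n_j$. The same argument with only the first $j$ blocks gives a trigonometric polynomial. ∎

**Proof of Theorem 3:** (a) Take $h_0\le h_1$ and put $x_1=(1-\Delta_n/40)^{-1}<2$. The function $x^5\{1-\min(1,x^2)\Delta_n/7\}$ is increasing. By (11), (15) and Bernoulli's inequality, for $0<x\le x_1$,
$$x^5\{1-\Lambda(xh_A)\}\le x_1^5\Big(1-\frac{\Delta_n}7\Big)\le\frac{1-\Delta_n/7}{1-\Delta_n/8}\le1-\frac{\Delta_n}{56}.$$
By Lemma 1(b), the remainder in (16) is at most $C(h_A^2+n^{-1/5})\Delta_n$. This is less than $\Delta_n/56$ for suitable $h_0$ and $n_0$. So $F$ is strictly decreasing on $]0,x_1]$. Hence $x_M\ge x_1$, that is, $\rho_n\ge\Delta_n/40$.

For the upper bound, let $\delta$ be given by Theorem 1 with $\varepsilon=1/2$. Reduce it so that, by (12), $\Delta_n\le\delta$ implies $n\ge n_0$ and $h_A\le h_0$. If $\Delta_n>\delta$, then $\rho_n\le1\le\Delta_n/\delta$. If $\Delta_n\le\delta$, put $y=\log x_M>0$. The mean value theorem gives
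$$0=\partial F(1)+y\,\partial^2F(\tilde x)\tag{23}$$
for some $\tilde x\in[1,x_M]$. Here $\partial^2F(\tilde x)\ge1$, and $\partial F(1)=O(\Delta_n)$ by (15) and (16). Hence $\rho_n=1-e^{-y}\le y\le C\Delta_n$.

(b) The bounds on $\Lambda(h_A)$ are (15). As $y=O(\Delta_n)$, (17) gives $\partial^2F=5+O(\Delta_n)$ on $[1,x_M]$. By (12) and (16),
$$\partial F(1)=-\Lambda(h_A)+O(\Delta_n^2+n^{-3/5}).$$
Now (8) follows from (23), $\rho_n=y+O(y^2)$ and $n^{-3/5}\le C\Delta_n^{3/2}$.

Taylor's formula in $\log x$ at $x_M$ gives $F(1)-F(x_M)=\frac12y^2\{5+O(\Delta_n)\}$. By (12), (19), (21) and Lemma 1(b),
$$\frac{nh_A}R\,\mathrm{MISE}(h_M)=F(x_M)-\frac{h_AJ_0}R=\frac54+O(\Delta_n^{1/2}).$$
The quotient of these two expressions is (9). ∎

**Proof of Corollary 1:** (a) By monotone convergence, as $h\to0$,
$$\Delta(h)/h^2\to\mathrm EU^2\,\mathrm EZ^2=\mu_4J_3/(\mu_2J_2).$$
If this limit is infinite, Theorem 3(a) gives the result. Suppose that it is finite. Then $\tau(t)\le t^2\mathrm EU^2$, so (18) gives $K(u)=O(u^{-5})$ and $K'(u)=O(u^{-6})$. The function $s\mapsto e^{5s}K(e^s)$ thus has a bounded derivative on a half-line. It is integrable there because $\mu_4<\infty$, so it tends to zero. In other words, $\lambda^5K(\lambda)\to0$.

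Dominated convergence now gives, for each $k$,
$$\frac{1-\alpha_k(h)}{h^2}\to\frac{k^2\mathrm EU^2}{12},\qquad\frac{1-\beta_k(h)}{h^2}\to\frac{k^2\mathrm EU^2}6 .$$
Since $0\le1-\alpha_k\beta_k\le Ck^2h^2$, a second application gives $\Lambda(h)/h^2\to\frac14\mathrm EU^2\,\mathrm EZ^2$. The result follows from (1) and (8).

(b) If $\mu_4<\infty$, then $\tau(t)\asymp\min(1,t^2)$, so $\Delta(h)\asymp\mathrm E\min(1,h^2Z^2)$. Parseval's identity gives
$$\|f''(\cdot+t)-f''\|_2^2=2J_2\,\mathrm E(1-\cos tZ).$$
Bound the supremum over $|t|\le h$ from below by the average over $[0,h]$, and apply (10) in both directions:
$$\tfrac27\,\mathrm E\min(1,h^2Z^2)\le\omega(f'';h)^2/J_2\le4\,\mathrm E\min(1,h^2Z^2).$$
Theorem 3(a) gives the first claim. The second follows because $\omega$ is monotone and the ratio of consecutive values of $h_A$ tends to one.

(c) For integers $1\le k_1<k_2<\cdots$, let
$$f(\theta)=\frac1{2\pi}\Big(1+\sum_{j\ge1}2^{-j-1}k_j^{-2}\cos k_j\theta\Big).$$
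This density is positive and twice continuously differentiable, with $J_2=1/(48\pi)$ and $\mathrm P(Z=k_j)=3\cdot4^{-j}$. In particular $h_A=h_A(n)$ does not depend on the $k_j$. Choose increasing integers $N_j$ with $e_n\le8^{-j}$ for $n\ge N_j$, and then take $k_j\ge1/h_A(N_{j+1})$. For $N_j\le n<N_{j+1}$ we get $\Delta_n/e_n\ge3\cdot2^j\tau(1)$, and Theorem 3(a) applies.

(d) This is immediate from Theorem 3(a). ∎

**Proof of Proposition 1:** With $\eta_j=\exp(-8^j)$, take $K$ proportional to
$$e^{-u^2}+\sum_{j\ge1}2^{-j}\eta_j^{-1/2}\,I(8^j\le|u|\le8^j+\eta_j).$$
This kernel satisfies (A) and has all moments finite, so $\Delta_n=O(h_A^2)$ for $f\in H^3$. Put $g_j=\pi8^{-j}$, and let $n$ be the first integer with $h_A\le g_j(1-g_j)$. Then $h_A=g_j\{1-g_j+O(g_j^5)\}$.

If (2) held, we would have $h_M=g_j\{1-g_j+O(g_j^2)\}$, and hence $\pi/h_M=8^j+\pi+o(1)$. The $j$th spike of $K$ would then be counted in $r(h_M)$ but not in $r(g_j)$. Since $m=1+O(g_j^2)$ at both bandwidths,
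$$r(h_M)-r(g_j)\ge c4^{-j}-O(g_j^2).$$
Both bandwidths equal $h_A\{1+O(8^{-j})\}$. Relation (21), which needs only (A), gives
$$F(x_M)-F(g_j/h_A)\ge c4^{-j}-O(8^{-j})>0$$
for large $j$. This contradicts the minimality of $h_M$. ∎

**Proof of Theorem 4:** (a) Here $a_q=p^2/4$, $Z=q$ and $J_2=q^4p^2/(4\pi)$. Hence $\Delta_n=\tau(qh_A)\asymp\min(1,\nu^{-2/5})$, and Theorems 1 and 3 apply.

(b) By (3), $a_k\le1/4$ and $b_q^2-1\ge-2\varphi_q$,
$$\mathrm{MISE}(h)-\mathrm{MISE}(\infty)\ge\frac3{4nh}\Big(r(h)-\frac h{2\pi}\Big)-\frac{p^2}{2\pi}\varphi_q(h).\tag{24}$$
The bracket is positive by the Cauchy–Schwarz inequality, because $K$ is not constant on $[-\lambda,\lambda]$.

If $h\ge2\pi$, then $-K'$ is increasing on $[0,\lambda]\subset[0,1/2]$. This interval consists of $q/2$ full periods of $\sin(qhu)$. Pairing the two halves of each period in (22) gives $\varphi_q\le0$, so the right side of (24) is positive.

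If $h\le2\pi$, the bracket is bounded below by a positive constant, since it is continuous and tends to $R$ at zero. Also $|\varphi_q|\le C/(qh)$ by (22). The right side of (24) is then at least $(c-C\nu)/(nh)$, which is positive for small $\nu$.

Thus $\mathrm{MISE}(h)>\mathrm{MISE}(\infty)$ for every finite $h$. ∎
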